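\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}

\title[Recovering the operator of a stochastic wave equation]{A sharp observation time for recovering the operator of a stochastic wave equation from one path}
\author{Claude}
\date{Autonomous unpublished manuscript}

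\begin{abstract}
We study the undamped wave equation $u_{tt}=-Au+\dot W$ on an interval, driven by space-time white noise, when the whole operator $A$ is unknown. We assume that $A$ is positive and self-adjoint, has the Sobolev regularity of a second-order elliptic operator, and has frequencies $\kappa k+O(1)$. It need not be local, and its eigenfunctions are unknown. If $T>\pi/\kappa$, one path on $[0,T]$ determines $A$ almost surely up to an operator of lower order. If $T<\pi/\kappa$, no estimator achieves this throughout the class, even when all the eigenvalues are known. For a string, $\pi/\kappa$ is the time a wave needs to cross it. For closed systems of $N$ modes with frequencies $\kappa k^{1/d}+O(1)$, we find the exact condition on $N$ and $T$ for uniformly consistent estimation in relative Frobenius norm. For $d=1$ and $T\ge(1+\varepsilon)\pi/\kappa$, the minimax rate is $1/(T\sqrt N)$. The main tool is an inequality of Ingham type for randomly forced oscillators, with the sharp density constant.
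\end{abstract}

\maketitle

\section{Introduction and main results}

Let $W$ be a cylindrical Brownian motion on $L_2((0,\pi))$, and let $u$ solve
\begin{equation}\label{spde}
\frac{\partial^2u}{\partial t^2}=-Au+\dot W(t),\quad 0<t<T,\qquad u|_{t=0}=\frac{\partial u}{\partial t}\Big|_{t=0}=0 .
\end{equation}
Put $\psi_j(x)=\sqrt{2/\pi}\sin(jx)$, and let $H^p$ be the space with norm $\|f\|_p^2=\sum_jj^{2p}\langle f,\psi_j\rangle^2$. The unknown is the positive self-adjoint operator $A$. Our assumptions on $A$ and on its eigenvalues $\ell_1^2\le\ell_2^2\le\cdots$ are
\begin{align}
&D(A^{9/8})=H^{9/4}\quad\text{and}\quad\|A^{9/8}f\|_0\asymp\|f\|_{9/4};\label{reg}\\
&\sup_k|\ell_k-\kappa k|<\infty\quad\text{for some }\kappa>0.\label{weyl}
\end{align}
They hold for the string $A=-\partial_x(\lambda(x)\partial_x)$ with Dirichlet conditions and smooth positive $\lambda$ on $[0,\pi]$. In that case $\pi/\kappa=\int_0^\pi\lambda(x)^{-1/2}dx$ is the travel time from one end to the other. They also hold for many nonlocal operators.

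A basic principle of statistics for SPDEs, going back to Huebner and Rozovskii \cite{HR}, is that one path on an arbitrarily short time interval determines the leading coefficient of the equation. Liu and Lototsky \cite{LL} proved this for $A=-\lambda\partial_x^2$. Delgado-Vences and Pavon-Espa\~nol \cite{DP}, whose paper is our starting point, let the number $N$ of observed modes and the time $T$ grow together. Both papers use a known eigenbasis. Later work treats a variable speed from local measurements (Ziebell \cite{Zi}), several coefficients from multiple measurements (Tiepner and Ziebell \cite{TZ}), and discrete data (Tiepner, Trabs and Ziebell \cite{TTZ}). Bl{\aa}sten et al.\ \cite{BH} recover a one-dimensional wave equation from a white noise boundary experiment as $T\to\infty$. In all these works the form of the operator is given in advance. Unstructured estimation has been studied for finite linear systems in discrete time: Simchowitz et al.\ \cite{SM} show that least squares estimates an orthogonal $N\times N$ transition matrix from $n$ steps with error $O(N\log N/n)$.

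We ask whether one path determines the leading part of $A$ when no form is assumed for it. The answer depends on $T$. An \emph{estimator} is a measurable map from paths $(u(t))_{t\le T}$ to infinite matrices, and operators are identified with their matrices in the basis $(\psi_j)$.

\begin{theorem}\label{th:main}
Let $T_*=\pi/\kappa$.
\begin{enumerate}
\item[(i)] If $T>T_*$, there is an estimator $\widehat A$, not depending on $\kappa$, with the following property. For every $A$ satisfying \eqref{reg} and \eqref{weyl}, almost surely $\widehat A-A$ is bounded from $H^2$ to $H^{1/200}$. In particular, it is compact from $H^2$ to $H^0$.
\item[(ii)] If $T<T_*$, then for every estimator $\widehat A$ there is an $A$ satisfying \eqref{reg}, with $\ell_k=\kappa k$ for all $k$, such that almost surely $\widehat A-A$ is not a compact operator from $H^2$ to $H^0$.
\end{enumerate}
\end{theorem}

The theorem leaves the single value $T=T_*$ undecided, and the exponent $1/200$ is not optimized. The operators used in (ii) are nonlocal, so there is no conflict with \cite{LL,Zi}.

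Our second result concerns the joint limit in $N$ and $T$. For comparison we first recall the known result for one parameter.

\begin{theorem}[\cite{LL} for fixed $T$, \cite{DP} for $T\to\infty$]\label{th:old}
Let $A=-\lambda\partial_x^2$, and let $\widehat\lambda$ be the maximum likelihood estimator based on $N$ modes. Then $TN^{3/2}(\widehat\lambda-\lambda)\to\mathcal N(0,12\lambda)$ in distribution as $N\to\infty$.
\end{theorem}

No relation between $N$ and $T$ is needed here. This changes when the eigenvectors are unknown. Consider the system in $\R^N$
\begin{equation}\label{finite}
dU=V\,dt,\qquad dV=-AU\,dt+dW,\qquad U(0)=V(0)=0,
\end{equation}
where $W$ is now a standard Brownian motion in $\R^N$. Fix an integer $d\ge1$, $\kappa>0$ and $K\ge1/\kappa$. Let $\cW_N$ be the set of symmetric $N\times N$ matrices with eigenvalues $\ell_k^2$ such that
\[
1/K\le\ell_1\le\dots\le\ell_N,\qquad|\ell_k-\kappa k^{1/d}|\le K .
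\]
This is Weyl's law for a smooth bounded domain in $\R^d$. Thus \eqref{finite} describes the first $N$ modes of a wave equation in dimension $d$. Unlike Theorem \ref{th:main}, it presupposes that the observed subspace is invariant under the operator. Define
\begin{equation}\label{est}
J=\int_0^TUU^\top dt,\qquad\widehat A_N=-\Big(\int_0^TdV\,U^\top\Big)J^{-1},\qquad T_N=\frac{\pi d}{\kappa}N^{1-1/d},
\end{equation}
with $\widehat A_N=0$ if $J$ is singular. Here $J$ is the observed Fisher information, and $\widehat A_N$ maximizes the likelihood over all matrices. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $L(\widehat A,A)=\|\widehat A-A\|_F/\|A\|_F$.

\begin{theorem}\label{th:modes}
In \eqref{finite}, let $N\to\infty$, let $T=T(N)>0$ be arbitrary, and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] Estimators with $L(\widehat A,A)\to0$ in probability, uniformly on $\cW_N$, exist if and only if $\liminf T/T_N\ge1$.
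\item[(ii)] Let $T\le(1-\varepsilon)T_N$. For any admissible lists of eigenvalues and any estimators, there are $A\in\cW_N$ with these eigenvalues such that $\PP_A(L(\widehat A,A)\ge c)\to1$.
\item[(iii)] Let $T\ge(1+\varepsilon)T_N$. With probability tending to one, uniformly on $\cW_N$,
\[
\|\widehat A_N-A\|\le C\,\frac{T_N}{T}\,N^{-1/(2d)}(\log N)\,\|A\| .
\]
\item[(iv)] Let $d=1$ and $T\ge(1+\varepsilon)\pi/\kappa$. Then $L(\widehat A_N,A)=O_{\PP}(T^{-1}N^{-1/2})$ uniformly on $\cW_N$, and all estimators satisfy
\[
\sup_{A\in\cW_N}\PP_A\big(L(\widehat A,A)\ge c\,T^{-1}N^{-1/2}\big)\to1 .
\]
\end{enumerate}
The constants $c,C>0$ depend only on $d,\kappa,K,\varepsilon$.
\end{theorem}

For $d\ge2$, therefore, no fixed observation time suffices. For $d=1$ and $T$ above the threshold, the $N^2$ entries are estimated with root mean square error of order $N/T$. This is the order of the error for the single number $\ell_N^2$ when everything else is known.

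The expected information $\E J$ has eigenvalues close to $T^2/(4\ell_k^2)$ at high frequencies for every $T$, so it does not show the threshold. The threshold comes from the small eigenvalues of $J$ itself, which we control by the following inequality.

\begin{theorem}\label{th:ingham}
Let $u_k(t)=\ell_k^{-1}\int_0^t\sin(\ell_k(t-s))\,dw_k(s)$, $k\le N$, with $\ell_k>0$ and independent standard Brownian motions $w_k$. Let $\gamma\in(0,1)$ and $R\ge1$, and assume that every interval $I$ satisfies
\[
\#\{k:\ell_k\in I\}\le(1-\gamma)\frac{T|I|}{\pi}+R .
\]
There are $c,C>0$, depending only on $\gamma$, such that for each $b\ge C(R+\log N)$, with probability at least $1-e^{-cb}$,
\[
\int_0^T\Big(\sum_{k=1}^Na_ku_k(t)\Big)^2dt\ge\frac{cT^2}{b}\sum_{k=1}^N\frac{a_k^2}{(\ell_k+b/T)^2}\qquad\text{for all }a\in\R^N .
\]
\end{theorem}

The density $T/\pi$ cannot be increased, by Lemma \ref{lem:blind}. The classical models are the theorems of Ingham \cite{In}, Beurling \cite{Be} and Landau \cite{La} on exponentials; see \cite{SU} for exponentials with random frequencies. For the functions $e^{\pm i\kappa kt}$ the critical length is $2\pi/\kappa$. It is halved here because each mode contributes one real function. Also, no gap between frequencies is required. The difficulty is that each $u_k$ has a rough random amplitude, so its Fourier coefficients decay only like the inverse of the distance to $\ell_k$.

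Section \ref{sec:frame} fixes notation. Section \ref{sec:info} proves Theorem \ref{th:ingham}. Section \ref{sec:upper} contains the positive parts of Theorems \ref{th:main} and \ref{th:modes}, and Section \ref{sec:lower} the negative parts. Appendix \ref{app:proofs} proves the technical lemmas, and Appendix \ref{app:facts} lists the standard facts (G1)--(G5) that we use.

\section{Framework}\label{sec:frame}

Let $(\varphi_k)$ be an orthonormal eigenbasis of $A$ and let $w_k=W_{\varphi_k}$. The solution of \eqref{spde} is $u=\sum_ku_k\varphi_k$, with $u_k$ as in Theorem \ref{th:ingham}. We write $v_k=\dot u_k$ and $v=\dot u$. For $f\in D(A)$,
\begin{equation}\label{weak}
d\langle v,f\rangle=-\langle u,Af\rangle\,dt+dW_f .
\end{equation}
The same description applies to \eqref{finite}. In that case $J$, written in the eigenbasis, is the Gram matrix of $u_1,\dots,u_N$ in $L_2((0,T))$.

Replacing $u(t)$ by $(\pi/T)^{3/2}u(Tt/\pi)$ turns $T$ into $\pi$ and multiplies both $A$ and $\widehat A_N$ by $(T/\pi)^2$. \emph{All proofs are written after this rescaling.} The time interval is then $[0,\pi]$ and the frequencies are $\omega_k=T\ell_k/\pi$, while the letters $T$, $T_*$, $T_N$ keep their original values. For $A\in\cW_N$ put
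\[
\Omega=\kappa N^{1/d}T/\pi=dN\,T/T_N .
\]
Then $\|A\|\asymp\Omega^2$, $\|A\|_F\asymp\sqrt N\Omega^2$, and
\begin{equation}\label{omega}
\big|\omega_k/\Omega-(k/N)^{1/d}\big|\le CN^{-1/d},\qquad\omega_k\ge c\,\Omega\,(k/N)^{1/d}.
\end{equation}

We denote by $(\cdot,\cdot)$ and $\|\cdot\|_{L_2}$ the inner product and norm in the time variable, and by $|\cdot|$ the Euclidean norm. By the It\^o isometry,
\begin{equation}\label{second}
\E\|u_k\|_{L_2}^2\le C(1+\omega_k)^{-2},\qquad\E v_k(\pi)^2\le\pi .
\end{equation}
Let $e_0=\pi^{-1/2}$ and $e_m(t)=\sqrt{2/\pi}\cos(mt)$ for $m\ge1$. The variables $g_{mk}=\int_0^\pi e_m\,dw_k$ are independent and standard normal. Integrating $\int e_m\,dv_k$ by parts twice gives
\begin{equation}\label{cosine}
(\omega_k^2-m^2)\,(u_k,e_m)=g_{mk}-e_m(\pi)v_k(\pi).
\end{equation}

We also need a standard self-normalized bound, obtained by the method of mixtures as in \cite{APS}.

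\begin{lemma}\label{lem:self}
Let $U$ be a continuous adapted process and $W$ a standard Brownian motion, both in $\R^N$. Put $J=\int_0^\pi UU^\top dt$ and $S=\int_0^\pi dW\,U^\top$. For each $\eta>0$, with probability at least $1-e^{-N}$,
\[
\|S(J+\eta)^{-1/2}\|^2\le4\log\det(1+J/\eta)+24N\le4N\log(1+\tr J/\eta)+24N .
\]
\end{lemma}

Note that $\|SJ^{-1}\|^2\le2\eta^{-1}\|S(J+\eta)^{-1/2}\|^2$ whenever $J\succeq\eta$.

\section{The observed Fisher information}\label{sec:info}

In this section we assume that every interval $I$ satisfies
\begin{equation}\label{density}
\#\{k\le N:\omega_k\in I\}\le(1-\gamma)|I|+R .
\end{equation}
Constants depend only on $\gamma$ unless we say otherwise.

\subsection{Technical lemmas}

We first remove the effect of the boundary term in \eqref{cosine}, at the price of a small fraction of the test functions. Let $q=\lceil8/\gamma\rceil$, and for $j\ge0$ let
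\[
\cV_j=\big\{f\in\operatorname{span}(e_m:jq\le m<jq+q):\ f(0)=f(\pi)=0\big\}.
\]
These spaces are mutually orthogonal and have dimension $q-2$. Let $\cM$ be the set of integers $m\ge0$ that are not congruent to $0$ or $1$ modulo $q$. Choose an orthonormal basis $(f_m)$ of $\cV_j$ indexed by $\cM\cap[jq,jq+q)$.

An interval $I\subset[0,\infty)$ contains at least $(1-\gamma/4)|I|-2q$ points of $\cM$. Put $r=4(2q+R+2)/\gamma$. If $|I|\ge r$, then
\begin{equation}\label{surplus}
\#\{k:\omega_k\in I\}\le|I|,\qquad\#(I\cap\cM)\ge\#\{k:\omega_k\in I\}+\tfrac\gamma2|I|+2 .
\end{equation}
For $b\ge1$, $m\in\cM$ and $k\le N$ define
\[
X_{mk}=(\omega_k+b)(u_k,f_m),\qquad t_{mk}=\frac1{(1+|m-\omega_k|)^2},\qquad s_{mk}=\Big(\frac{\omega_k+b}{1+\omega_k+m}\Big)^2t_{mk}.
\]
We call a random matrix \emph{Gaussian} if its columns are independent centered Gaussian vectors. The matrix $X$ is Gaussian. The next three lemmas are proved in Appendix \ref{app:proofs}.

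\begin{lemma}\label{lem:cov}
The $k$-th column $X_k$ of $X$ satisfies
\[
c_1\diag(s_{mk})_m\preceq\Cov(X_k)\preceq C_1\diag(s_{mk})_m .
\]
\end{lemma}

\begin{lemma}\label{lem:norm}
Let $h\ge\max(r,\log N)$. Let $Z$ be a Gaussian matrix with finitely many rows $m\in\cM$ and with $\Cov(Z_k)\preceq\diag(t_{mk}\mathbf 1_{|m-\omega_k|\ge h})_m$. Then $\|Z\|\le C_2h^{-1/2}$ with probability at least $1-e^{-h}$.
\end{lemma}

\begin{lemma}\label{lem:logdet}
Let $I\subset[0,\infty)$ be a half-open interval whose length is a multiple of $r$, and let $\beta\ge1$. Let $\Xi$ be a Gaussian matrix with rows $I\cap\cM$ and columns $\{k:\omega_k\in I\}$, such that
$\beta^{-1}\diag(t_{mk})_m\preceq\Cov(\Xi_k)\preceq\beta\diag(t_{mk})_m$. Then
\[
\E\log\det\big(1+(r\,\Xi^\top\Xi)^{-1}\big)\le C(\gamma,\beta)\,|I| .
\]
\end{lemma}

Lemma \ref{lem:logdet} limits the number of small eigenvalues through a logarithmic determinant, a device familiar from the work of Craig and Simon \cite{CS}.

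\subsection{The smallest eigenvalue}

By Bessel's inequality, $\|\sum_ka_k(\omega_k+b)u_k\|_{L_2}\ge|Xa|$. Hence Theorem \ref{th:ingham} follows from the next proposition by undoing the rescaling.

\begin{proposition}\label{prop:X}
If $b\ge C(R+\log N)$, then $X^\top X\succeq c/b$ with probability at least $1-e^{-cb}$.
\end{proposition}

The plan is to cut the frequency axis into blocks of length $b$. In each block only a small fraction of the directions can be poorly observed. A reserved, independent part of the noise then takes care of those directions.

\begin{proof}
Fix constants in the following order. Let $\alpha=(c_1/32)^{1/2}$ and $c_0=\alpha\sqrt\gamma/16$. Choose an integer $p\ge1$ with $2C_1^{1/2}C_2p^{-1/2}\le c_0$. Put
\[
\delta=\frac{\gamma}{320p},\qquad C_3=C_1^{1/2}C_2\delta^{-3/2}+4\alpha,\qquad\Lambda=(1+C_3)\max(3,C_3/c_0).
\]
All of these depend only on $\gamma$. We take $b/(R+\log N)$ large in terms of them.

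\emph{Step 1: decomposition.} Let $I_i=[ib,(i+1)b)$. We consider only the blocks $I_i$ that contain a frequency, so there are at most $N$ of them. In each one choose a half-open interval $I_i^\circ$ at distance at least $\delta b$ from $\R\setminus I_i$, whose length is a multiple of $r$ and is at least $(1-3\delta)b$. Delete all rows of $X$ outside $\bigcup_iI_i^\circ$. This can only decrease $|Xa|$. The remaining matrix, still called $X$, has row blocks $I_i^\circ\cap\cM$ and column blocks $\{k:\omega_k\in I_i\}$. Every remaining row has $m\ge\delta b$. From the definition of $s_{mk}$,
\begin{equation}\label{st}
\begin{aligned}
&s_{mk}\le\delta^{-2}t_{mk}&&\text{always},\\
&s_{mk}\le4t_{mk}&&\text{if }|m-\omega_k|\ge b,\\
&s_{mk}\ge t_{mk}/4\ge1/(16b^2)&&\text{if $m$ and $\omega_k$ lie in the same block}.
\end{aligned}
\end{equation}

By Lemma \ref{lem:cov} and the last line of \eqref{st}, we may write $X=X'+Y$ in law, with $X'$ and $Y$ independent and as follows. The matrix $Y$ is block diagonal, and its blocks $Y_i$ have independent $\mathcal N(0,\alpha^2/b^2)$ entries. The matrix $X'$ is Gaussian and satisfies the bounds of Lemma \ref{lem:cov} with $c_1/2$ in place of $c_1$.

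Write $X'=D+Z$, where $D=\bigoplus_iD_i$ is the block diagonal part. Let $Z^{\rm far}$ consist of the blocks $Z_{ij}$ with $|i-j|>p$. The entries of $Z$ have $|m-\omega_k|\ge\delta b$, and those of $Z^{\rm far}$ have $|m-\omega_k|\ge pb$. Lemma \ref{lem:norm}, \eqref{st} and (G3) therefore give
\begin{equation}\label{norms}
\|Y\|+\|Z\|\le C_3b^{-1/2},\qquad\|Z^{\rm far}\|\le c_0b^{-1/2},
\end{equation}
outside an event of probability at most $2e^{-\delta b}+Ne^{-b}$.

\emph{Step 2: few directions are poorly observed.} Let $E_i$ be the span of the eigenvectors of $D_i^\top D_i$ with eigenvalue at most $\Lambda^2/b$. Delete from $D_i$ the columns with $\omega_k\notin I_i^\circ$, and let $\nu_i$ be the corresponding number of eigenvalues for the resulting matrix. At most $3\delta b+2R\le4\delta b$ columns are deleted, so $\dim E_i\le\nu_i+4\delta b$ by interlacing.

By \eqref{st}, Lemma \ref{lem:logdet} applies on $I_i^\circ$ with $\beta$ depending only on $\gamma$. Hence
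\[
\E\nu_i\le\frac{Cb}{\log(1+b/(r\Lambda^2))}\le\frac{\delta b}2
\]
when $b/r$ is large. The number $\nu_i$ is a function of at most $b$ independent columns. By interlacing, it changes by at most one when a column is replaced. Thus (G4) gives $\PP(\nu_i>\delta b)\le e^{-\delta^2b/2}$. Outside an event of probability at most $Ne^{-\delta^2b/2}$,
\begin{equation}\label{few}
\dim E_i\le5\delta b\quad\text{for all }i .
\end{equation}

\emph{Step 3: the reserved noise.} Condition on $X'$ and assume \eqref{few}. Let $F_i\subset\R^{I_i^\circ\cap\cM}$ be the orthogonal complement of the sum of the range of $D_i$ and the spaces $Z_{ij}E_j$ with $0<|i-j|\le p$. By \eqref{surplus},
\[
\dim F_i\ge\tfrac\gamma2(1-3\delta)b-4\delta b-10p\delta b\ge\gamma b/4,
\]
whereas $\dim E_i\le\gamma b/64$. Write $\Pi$ for orthogonal projections. In orthonormal bases, the map $\Pi_{F_i}Y_i:E_i\to F_i$ is $\alpha/b$ times a matrix of independent standard normal entries. Apply (G3) with $y=\sqrt{\gamma b}/8$, and put $E=\bigoplus_iE_i$, $F=\bigoplus_iF_i$. Outside an event of conditional probability at most $Ne^{-\gamma b/128}$,
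\begin{equation}\label{reserve}
|\Pi_FYa|\ge4c_0b^{-1/2}|a|\quad\text{for all }a\in E .
\end{equation}

\emph{Step 4: conclusion.} Assume \eqref{norms} and \eqref{reserve}, and let $a$ be a unit vector with $|Xa|\le b^{-1/2}$. Write $a=a'+a''$ with $a'\in E$ and $a''\perp E$. Then
\[
\Lambda b^{-1/2}|a''|\le|Da|\le(1+C_3)b^{-1/2}.
\]
Hence $|a''|\le\min(1/3,c_0/C_3)$ and $|a'|\ge2/3$. By the definition of $F$,
\[
\Pi_FXa=\Pi_FYa'+\Pi_FZ^{\rm far}a'+\Pi_F(Y+Z)a'' .
\]
It follows that $|Xa|\ge(3c_0|a'|-c_0)b^{-1/2}\ge c_0b^{-1/2}$. Thus $X^\top X\succeq\min(1,c_0^2)/b$. The exceptional probabilities add up to at most $e^{-cb}$ when $b\ge C(R+\log N)$.
\end{proof}

To avoid logarithms in Theorem \ref{th:modes}(iv) we use the following consequence, also proved in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:trace}
Under the assumptions of Theorem \ref{th:modes}(iv), the matrix $G=\Omega^2J$ satisfies $\tr G^{-2}=O_\PP(N)$ uniformly on $\cW_N$.
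\end{lemma}

\section{Asymptotic properties of the estimators}\label{sec:upper}

\subsection{The system of $N$ modes}

Consecutive numbers $\kappa k^{1/d}$, $k\le N$, differ by at least $\pi/T_N$. So for $A\in\cW_N$,
\begin{equation}\label{count}
\#\{k:\omega_k\in I\}\le\frac{T_N}{T}|I|+R,\qquad R=1+\frac{2KT_N}{\pi}\le CN^{1-1/d}.
\end{equation}
By \eqref{omega}, \eqref{second} and Markov's inequality, $\tr J\le N^4\Omega^{-2}$ with probability tending to one. In the following proofs $\Omega\ge cN$, and we take $b=C(N^{1-1/d}+\log N)$. Hence $\omega_k+b\le C\Omega$.

\begin{proof}[Proof of Theorem \ref{th:modes}(iii) and of the upper bound in (iv)]
By \eqref{finite}, $\widehat A_N-A=-SJ^{-1}$, with $S$ as in Lemma \ref{lem:self}. By \eqref{count}, Theorem \ref{th:ingham} applies with $\gamma=\varepsilon/(1+\varepsilon)$. It gives $J\succeq\eta:=c/(b\Omega^2)$ with probability tending to one. Lemma \ref{lem:self} then yields
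\[
\|\widehat A_N-A\|\le C\,\Omega\,(Nb\log N)^{1/2}.
\]
Dividing by $\|A\|\asymp\Omega^2$ and using $\Omega=dNT/T_N$ proves (iii).

Now let $d=1$ and $G=\Omega^2J$. The inequalities of Hadamard and Jensen give
\[
\E\log\det(1+G)\le\sum_{k\le N}\log(1+CN^2/k^2)\le CN .
\]
By Lemma \ref{lem:self} with $\eta=\Omega^{-2}$ and Lemma \ref{lem:trace},
\[
\|SJ^{-1}\|_F^2\le\|S(J+\Omega^{-2})^{-1/2}\|^2\,\Omega^2\tr(G^{-1}+G^{-2})=O_\PP(N^2\Omega^2).
\]
Thus $L(\widehat A_N,A)=O_\PP(\sqrt N/\Omega)=O_\PP(T^{-1}N^{-1/2})$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{th:modes}(i)]
Assume $\liminf T/T_N\ge1$. Let $\eta=N^{1/(2d)-1}\Omega^{-2}$, and define $\widehat A$ as in \eqref{est} with $J+\eta$ in place of $J$. Then
\[
\widehat A-A=-S(J+\eta)^{-1}-\eta A(J+\eta)^{-1}.
\]
By Lemma \ref{lem:self}, with probability tending to one the first term has operator norm at most $C(N\log N/\eta)^{1/2}=o(\Omega^2)$.

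For the second term, fix an integer $p\ge2$ and delete every $p$-th frequency. By \eqref{count}, for large $N$ the remaining frequencies satisfy \eqref{density} with $\gamma=1/(2p)$ and with $R+1$ in place of $R$. By Theorem \ref{th:ingham} and interlacing, with probability tending to one all but $N/p$ eigenvalues of $J$ are at least $c_p/(b\Omega^2)$, where the constant in $b$ now depends on $p$. Since $\eta b\Omega^2\to0$,
\[
\|\eta A(J+\eta)^{-1}\|_F^2\le N\|A\|^2\big(1/p+o(1)\big).
\]
So $L(\widehat A,A)\le Cp^{-1/2}+o(1)$ with probability tending to one, with $C$ independent of $p$. The estimator does not depend on $p$, and $p$ is arbitrary.
\end{proof}

\subsection{The full equation}

Let $A$ satisfy \eqref{reg} and \eqref{weyl}. By interpolation and duality,
\begin{equation}\label{scale}
\|A^{p/2}f\|_0\asymp\|f\|_p\qquad\text{for }|p|\le9/4 .
\end{equation}
In particular, $A$ is bounded from $H^{9/4}$ to $H^{1/4}$ and from $H^0$ to $H^{-2}$. Let $P_N$ be the projection onto $\operatorname{span}(\psi_j:j\le N)$. This space need not be invariant under $A$, so we have to control the influence of the remaining modes.

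\begin{lemma}\label{lem:bessel}
For each $\epsilon\in(0,1)$ there is an almost surely finite random variable $\Theta$ such that $\|\langle u,f\rangle\|_{L_2}\le\Theta\|f\|_{-1+\epsilon}$ for all $f\in H^0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
Define $J=J_N$ and $\widehat A_N$ by \eqref{est} with $U=P_Nu$ and $V=\dot U$. These are functions of the path, since $\int dV\,U^\top=V(\pi)U(\pi)^\top-\int VV^\top dt$. For $n=1,2,4,\dots$ let $Q_n=P_n-P_{n/2}$, $N(n)=\lceil n^{5/4}\rceil$ and $m(n)=\lfloor n^{39/40}\rfloor$. The estimator is
\[
\widehat A=\sum_nQ_n\,\widehat A_{N(n)}\big(P_{N(n)}-P_{m(n)}\big).
\]
Fix $\epsilon=1/1000$. In this proof, constants may depend on $A$, on $T$ and on the path.

\emph{Step 1: almost surely $J_N\succeq N^{-2-2\epsilon}$ for all large $N$.} Since $T>T_*$, the frequencies satisfy \eqref{density} with $\gamma=1-T_*/T$ and with $R$ independent of $N$. Apply Theorem \ref{th:ingham} to the first $N^2$ eigenmodes, with $b$ a large deterministic multiple of $\log N$. By the Borel--Cantelli lemma, almost surely its conclusion holds for all large $N$.

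Let $f=\sum_ka_k\varphi_k$ be a unit vector in the range of $P_N$. By the Cauchy--Schwarz inequality and \eqref{scale},
\[
\sum_k\frac{a_k^2}{(\omega_k+b)^2}\ge\Big(\sum_ka_k^2(\omega_k+b)^2\Big)^{-1}\ge cN^{-2}.
\]
The terms with $k>N^2$ contribute at most $CN^{-4}$ to the left side. Moreover, $\sum_{k>N^2}a_k\varphi_k$ has $H^{-1+\epsilon}$ norm at most $CN^{-2+2\epsilon}$. With Lemma \ref{lem:bessel} we obtain
\[
\|\langle u,f\rangle\|_{L_2}\ge cN^{-1}(\log N)^{-1/2}-CN^{-2+2\epsilon}\ge N^{-1-\epsilon}
\]
for large $N$, uniformly in $f$.

\emph{Step 2: one group of rows.} Let $n$ be large and $N=N(n)$. By \eqref{weak},
\[
Q_n(\widehat A_N-AP_N)=\Big(\int_0^\pi Q_nA(1-P_N)u\;U^\top dt\Big)J^{-1}-Q_nSJ^{-1},
\]
where $S=\int d(P_NW)\,U^\top$. Test the first term against unit vectors $f$ and $g$ in the ranges of $Q_n$ and $P_N$. Since $\|\langle U,J^{-1}g\rangle\|_{L_2}^2=\langle g,J^{-1}g\rangle$, the result is at most
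\[
\|\langle u,(1-P_N)Af\rangle\|_{L_2}\,N^{1+\epsilon}\le CN^{-5/4+\epsilon}\|Af\|_{1/4}\,N^{1+\epsilon}\le Cn^{9/4}N^{-1/4+2\epsilon}.
\]
For the second term, note that $\tr J\le\int_0^\pi\|u\|_0^2\,dt<\infty$. Lemma \ref{lem:self} with $\eta=N^{-2-2\epsilon}$ and the Borel--Cantelli lemma give $\|SJ^{-1}\|\le CN^{3/2+2\epsilon}$ for large $N$. As $N\asymp n^{5/4}$, we conclude that
\begin{equation}\label{rows}
\|Q_n(\widehat A_N-AP_N)\|\le Cn^{2-3/50}.
\end{equation}

\emph{Step 3: summation.} With $m=m(n)$,
\[
Q_n(\widehat A-A)=Q_n(\widehat A_N-AP_N)(P_N-P_m)-Q_nAP_m-Q_nA(1-P_N).
\]
We bound the three terms as operators from $H^2$ to $H^0$. By \eqref{rows}, the first has norm at most $Cn^{2-3/50}m^{-2}\le Cn^{-1/100}$. Since $A$ maps $H^{9/4}$ to $H^{1/4}$, the second has norm at most $C(m/n)^{1/4}\le Cn^{-1/160}$. Since $A$ maps $H^0$ to $H^{-2}$, the third has norm at most $C(n/N)^2\le Cn^{-1/2}$.

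Hence $Q_n(\widehat A-A)$ has norm at most $Cn^{1/200-1/160}$ from $H^2$ to $H^{1/200}$. This is summable over dyadic $n$. The finitely many remaining terms are bounded operators of finite rank.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We work with the upper half of the modes. Let $B=\{k:N/2<k\le N\}$, and consider \eqref{finite} in $\R^B$, with nondecreasing frequencies $(\omega_k)_{k\in B}$ satisfying \eqref{omega}. In this section $J$ is the information matrix of that system. There are two cases, each with its own value of a number $\rho$:
\[
\text{(a)}\quad\Omega\le(1-\varepsilon)dN,\quad\rho=1;\qquad\qquad\text{(b)}\quad\Omega\ge\sqrt N,\quad\rho=\sqrt N/\Omega .
\]
Case (a) is the same as $T\le(1-\varepsilon)T_N$. All limits below are uniform over the admissible frequencies.

\subsection{Poorly observed directions}

\begin{lemma}\label{lem:blind}
With probability tending to one, $J$ has at least $cN$ eigenvalues not exceeding $CN^{-3}$ in case (a), and at least $cN$ eigenvalues not exceeding $C\Omega^{-2}$ in case (b).
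\end{lemma}

\begin{proof}
In case (b), $\tr J=\sum_{k\in B}\|u_k\|^2_{L_2}$ has mean at most $CN\Omega^{-2}$ and variance at most $CN\Omega^{-4}$. The claim follows from Chebyshev's inequality.

In case (a), choose $\theta\in(0,1/2)$ with $(1-\varepsilon)d\,(1-(1-\theta)^{1/d})\le(1-\varepsilon/2)\theta$. By \eqref{omega}, the frequencies with $k>(1-\theta)N$ lie in an interval $I$ of length at most $(1-\varepsilon/2)\theta N+o(N)$. Let $h=\varepsilon\theta N/16$. Consider the vectors $a$ supported on these indices such that
\[
\sum_ka_kv_k(\pi)=0,\qquad\sum_ka_k(u_k,e_m)=0\quad\text{whenever }\dist(m,I)\le h .
\]
There are at most $|I|+2h+2$ constraints. So for large $N$ these vectors form a space of dimension at least $4h$. By \eqref{cosine}, on this space $a^\top Ja=|\Gamma a|^2$, where
\[
\Gamma_{mk}=\frac{g_{mk}}{\omega_k^2-m^2},\qquad\dist(m,I)>h,\quad k>(1-\theta)N .
\]
Since $|\omega_k^2-m^2|\ge|\omega_k-m|^2$, the variable $\|\Gamma\|_F^2$ has mean at most $CNh^{-3}$ and variance at most $CNh^{-7}$. Thus $\|\Gamma\|_F^2\le CN^{-2}$ with probability tending to one. The restriction of the form $a^\top Ja$ then has trace at most $CN^{-2}$, so at least $2h$ of its eigenvalues are at most $CN^{-3}$. The min-max principle finishes the proof.
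\end{proof}

\subsection{Minimax bounds}

Gaussian priors are a standard way to express a minimax risk through an inverse Gram matrix; see for instance \cite{Mo}. To keep the eigenvalues fixed we add a change of prior. It costs a factor $e^{CN^2}$, which the posterior estimate can absorb.

Let $O$ be a Haar distributed orthogonal matrix on $\R^B$. Let $\zeta=N^{-5}$, and let the $\xi_k$ be uniform on $[0,1/2]$, independent of each other and of $O$. Put
\[
\widetilde\omega_k^2=\omega_k^2+\Omega^2\zeta(k+\xi_k),\qquad A^{0}=O\diag(\omega_k^2)O^\top,\qquad A^{1}=O\diag(\widetilde\omega_k^2)O^\top .
\]

\begin{proposition}\label{prop:lower}
Draw $A=A^1$, and then the path given $A$. In both cases there is $c>0$ such that, uniformly over all estimators, including randomized ones,
\[
\PP\big(\|\widehat A-A\|_F\le c\rho\sqrt N\,\Omega^2\big)\to0 .
\]
In case (a) the same holds with $A=A^0$.
\end{proposition}

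\begin{proof}
Let $\beta=N\Omega^{-4}$. The $\widetilde\omega_k$ also satisfy \eqref{omega}. By Lemma \ref{lem:blind}, there are an integer $n\ge c_4N$ and a number $g$ such that the event
\[
\mathcal E=\{J\text{ has at least $n$ eigenvalues}\le g\}
\]
has probability tending to one under the prior $A^1$. In both cases $\beta+g\le C\beta/\rho^2$. The event $\mathcal E$ depends only on the path.

\emph{Step 1: a Gaussian prior.} Let $\mu$ be the law on symmetric matrices with density proportional to $\exp(-\beta\|A\|_F^2/2)$. The linear system \eqref{finite} makes sense for every symmetric $A$. By Girsanov's theorem \cite[Chapter 7]{LS}, its likelihood with respect to $A=0$ is
\[
\exp\Big(-\int_0^\pi\langle AU,dV\rangle-\tfrac12\tr(AJA)\Big).
\]
Use an eigenbasis of $J$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. Under the posterior for $\mu$, the orthonormal coordinates $A_{ii}$ and $\sqrt2A_{ij}$, $i<j$, are independent and Gaussian, with inverse variances $\beta+(\lambda_i+\lambda_j)/2$.

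On $\mathcal E$, the $p=n(n+1)/2$ coordinates with $i\le j\le n$ have a joint density bounded by $((\beta+g)/2\pi)^{p/2}$. A ball of radius $\varrho$ in $\R^p$ has volume at most $(2\pi e\varrho^2/p)^{p/2}$. Take $\varrho=c\rho\sqrt N\Omega^2$, so that $\varrho^2(\beta+g)\le Cc^2N^2$. Then
\begin{equation}\label{post}
\PP_\mu\big(\mathcal E,\ \|\widehat A-A\|_F\le\varrho\big)\le\Big(\frac{e\varrho^2(\beta+g)}{p}\Big)^{p/2}\le(C_4c^2)^{p/2},
\end{equation}
where $C_4$ does not depend on $c$.

\emph{Step 2: change of prior.} We claim that the law of $A^1$ has density at most $e^{CN^2}$ with respect to $\mu$. Both laws are invariant under orthogonal conjugation. So it is enough to compare the laws of the ordered eigenvalues $(y_k)_{k\in B}$ of $A/\Omega^2$.

Under $\mu$ their density is $\mathcal Z^{-1}\prod_{j<k}(y_k-y_j)\,e^{-N\sum y_k^2/2}$, by (G5). Since $|y_k-y_j|\le(1+|y_j|)(1+|y_k|)$,
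\[
\mathcal Z\le\Big(\int_\R(1+|y|)^Ne^{-Ny^2/2}dy\Big)^{\#B}\le e^{CN^2}.
\]
For $A^1$ the density equals $(2/\zeta)^{\#B}$ on a box. On this box $|y_k|\le C$, and $y_k-y_j\ge\zeta/2$ for $j<k$. By \eqref{omega}, also $y_k-y_j\ge(k-j)/(CN)$ when $k-j\ge CN^{1-1/d}$. Therefore
\[
\sum_{j<k}\log\frac1{y_k-y_j}\le CN^2+CN^{2-1/d}\log N\le C'N^2,
\]
which proves the claim.

Under the prior $A^1$, the event in \eqref{post} thus has probability at most $e^{CN^2}(C_4c^2)^{p/2}$. Since $p\ge c_4^2N^2/2$, this tends to zero for small $c$. As $\PP(\mathcal E)\to1$, the first assertion follows.

\emph{Step 3: exact eigenvalues.} In case (a), fix $O$ and $\xi$. The Kullback--Leibler divergence between the path laws for $A^0$ and $A^1$ is
\[
\tfrac12\sum_{k\in B}(\widetilde\omega_k^2-\omega_k^2)^2\,\E\|u_k\|_{L_2}^2\le CN^3\zeta^2\Omega^2\le CN^{-5}.
\]
By Pinsker's inequality their total variation distance tends to zero. Also $\|A^1-A^0\|_F=o(\sqrt N\Omega^2)$. Halving $c$ gives the second assertion.
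\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th:modes}]
Let $A$ be the direct sum of $\diag(\omega_k^2)_{k\le N/2}$ and a random block on $\R^B$. The first modes are independent of this block and of its path, so they only randomize the estimator.

For (ii), take the block $A^0$ and apply Proposition \ref{prop:lower} in case (a). Since $\|A\|_F\asymp\sqrt N\Omega^2$, the probability that $L\ge c$ tends to one on average over $O$, and hence for suitable values of $O$. Applying (ii) along a subsequence gives the necessity in (i).

For the lower bound in (iv), start from $\ell_k=\kappa k$ and take the block $A^1$. For large $N$ this gives matrices in $\cW_N$. Case (b) applies, with $\rho\asymp T^{-1}N^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
Let $\omega_k=kT/T_*$ and $A\psi_1=\omega_1^2\psi_1$. For $N=2,4,8,\dots$, let $A$ act on the range of $Q_N=P_N-P_{N/2}$ as the matrix $A^0$, with independent Haar matrices for different $N$. On this range the eigenvalues of $A$ are comparable to $N^2$. So every realization satisfies \eqref{reg}, and has $\ell_k=\kappa k$ in the original time scale.

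The blocks, together with their paths $Q_Nu$, are independent. Hence $Q_N\widehat AQ_N$ is a randomized estimator in the experiment of Proposition \ref{prop:lower}, with $d=1$ and $\Omega=NT/T_*$. This is case (a). It follows that
\[
\|Q_N(\widehat A-A)Q_N\|\ge N^{-1/2}\|Q_N(\widehat A-A)Q_N\|_F\ge cN^2
\]
with probability tending to one. By Fatou's lemma, almost surely this happens for infinitely many $N$. If $\widehat A-A$ were compact from $H^2$ to $H^0$, the left side would be $o(N^2)$. By Fubini's theorem, the conclusion of (ii) holds for almost every realization of $A$.
\end{proof}

\begin{remark}
Part (ii) cannot be proved by comparing two of these operators. Suppose that $A$ and $A'$ are two realizations whose difference is not compact from $H^2$ to $H^0$. For large $N$, the divergence between the two laws of $Q_Nu$ is at least $cN^{-2}\|Q_N(A-A')\|^2$, which is unbounded. By H\'ajek's dichotomy \cite{Ha}, the two Gaussian path laws are mutually singular for every $T>0$. So for $T<T_*$ any two such operators can be told apart without error, although no single rule recovers all of them.
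\end{remark}

\appendix

\section{Proofs of technical lemmas}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:self}]
For a unit vector $z$ put $M=S^\top z=\int U\,d\langle z,W\rangle$. For each $\theta\in\R^N$ we have $\E\exp(\theta^\top M-\theta^\top J\theta/2)\le1$. Averaging over $\theta\sim\mathcal N(0,\eta^{-1}\mathrm{Id})$ gives
\[
\E\Big[\det(1+J/\eta)^{-1/2}\exp\big(\tfrac12M^\top(J+\eta)^{-1}M\big)\Big]\le1 .
\]
So $|(J+\eta)^{-1/2}S^\top z|^2\le\log\det(1+J/\eta)+6N$ outside an event of probability $e^{-3N}$. Take a union bound over a $\frac12$-net of the sphere with at most $5^N$ points. The operator norm is at most twice the maximum over the net.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
Drop the index $k$ and put $\sigma_j=(1+\omega+jq)^{-1}(1+|\omega-jq|)^{-1}$. For $jq\le m<jq+q$, the numbers $s_m$ and $(\omega+b)^2\sigma_j^2$ are comparable, with constants depending on $q$. It therefore suffices to show that, for finite sums $\phi=\sum_j\phi_j$ with $\phi_j\in\cV_j$,
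\[
\Var\,(u,\phi)\asymp\Sigma:=\sum_j\sigma_j^2\|\phi_j\|_{L_2}^2 .
\]

\emph{Lower bound.} We have $(u,\phi)=\int_0^\pi\chi\,dw$, where $\chi''+\omega^2\chi=\phi$ and $\chi(\pi)=\chi'(\pi)=0$. The function $f=\sum_j\sigma_j^2\phi_j$ satisfies $f(0)=f'(0)=0$. Since $|\omega^2-m^2|\le C/\sigma_j$ for $jq\le m<jq+q$, integration by parts gives
\[
\Sigma=(f,\phi)=(f''+\omega^2f,\chi)\le C\,\Sigma^{1/2}\|\chi\|_{L_2}.
\]
Hence $\Var\,(u,\phi)=\|\chi\|_{L_2}^2\ge c\Sigma$.

\emph{Upper bound.} For the indices with $|\omega-jq|\le2q$ we have $\sigma_j\ge c/(1+\omega)$, and \eqref{second} bounds their contribution. So assume that $\phi$ involves only indices with $|\omega-jq|>2q$. On $[jq,jq+q]$ the function $h(y)=(\omega^2-y^2)^{-1}$ satisfies $|h|\le C\sigma_j$ and $|h'|\le C\sigma_j/|\omega-jq|$. By \eqref{cosine} and the condition $\phi_j(\pi)=0$,
\[
(u,\phi)=\sum_m(\phi,e_m)h(m)g_m-v(\pi)\sum_j\sum_{m}(\phi_j,e_m)e_m(\pi)\big(h(m)-h(jq)\big).
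\]
The first sum has variance at most $C\Sigma$. The coefficient of $v(\pi)$ is bounded by $C\sum_j\sigma_j\|\phi_j\|_{L_2}/|\omega-jq|\le C\Sigma^{1/2}$. Finally, $\E v(\pi)^2\le\pi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
By (G1) we may assume that the entries are independent, with variances $t_{mk}\mathbf 1_{|m-\omega_k|\ge h}\le h^{-2}$. An interval of length $h$ contains at most $h$ frequencies and at most $h+1$ integers. So the variances in any row or column add up to at most $C/h$. Now apply (G2) with $y=(2/h)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:logdet}]
For a Gaussian matrix $\Xi$ with $n$ columns and for $\eta\ge0$, put $\Phi_\eta(\Xi)=\E\log\det(\Xi^\top\Xi+\eta)$. We first show that, with an absolute constant $C$,
\begin{equation}\label{mono}
\Cov(\Xi''_k)\succeq\Cov(\Xi'_k)\ \text{ for all }k\quad\Longrightarrow\quad\Phi_\eta(\Xi'')\ge\Phi_\eta(\Xi')-Cn .
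\end{equation}
The number $\det(\Xi^\top\Xi+\eta)^{1/2}$ is the norm of the exterior product of the columns of $\binom{\Xi}{\sqrt\eta\,\mathrm{Id}}$. This product is affine in each column of $\Xi$. If $y\ne0$ is a fixed vector and $\xi$ is a centered Gaussian vector, projecting onto $y$ gives
\[
\E\log|y+\xi|\ge\log|y|+\inf_{\sigma\ge0}\E\log|1+\sigma g|,\qquad g\sim\mathcal N(0,1),
\]
and the infimum is finite. Adding independent Gaussian vectors to the columns, one at a time, proves \eqref{mono}.

Now let $\eta=1/r$. We must bound $\Phi_\eta(\Xi)-\Phi_0(\Xi)$. Split $I$ into half-open intervals $I_i$ of length $r$. Let $\Gamma$ have the shape of $\Xi$ and independent $\mathcal N(0,t_{mk})$ entries. Let $\Gamma_i$ consist of its columns with $\omega_k\in I_i$, of which there are at most $r$. Let $\Gamma_i^0$ and $\Gamma_i^1$ consist of the rows of $\Gamma_i$ inside and outside $I_i$. By \eqref{mono}, scaling and Fischer's determinant inequality,
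\[
\Phi_\eta(\Xi)\le\sum_i\Phi_\eta(\Gamma_i)+C(\beta)|I|,\qquad\Phi_0(\Xi)\ge\sum_i\Phi_0(\Gamma_i^0)-C(\beta)|I| .
\]
For matrices $P\succ0$ and $Q\succeq0$ we have
\[
\det(P+Q+\eta)\le\det(P+\eta)\det(1+Q/\eta)\le\det P\cdot e^{\eta\tr P^{-1}}\det(1+Q/\eta).
\]
Consequently
\[
\Phi_\eta(\Gamma_i)-\Phi_0(\Gamma_i^0)\le\frac1r\,\E\tr\big(\Gamma_i^{0\top}\Gamma_i^0\big)^{-1}+\E\log\det\big(1+r\,\Gamma_i^1\Gamma_i^{1\top}\big).
\]

A diagonal entry of the inverse Gram matrix is the inverse squared distance from one column to the span of the others. By \eqref{surplus}, this span has codimension $\nu\ge\gamma r/2+2$. The column is independent of it and has covariance at least $(1+r)^{-2}\mathrm{Id}$. So the entry has expectation at most $(1+r)^2/(\nu-2)\le8r/\gamma$, and the first term is at most $8r/\gamma$.

By the inequalities of Hadamard and Jensen, the second term is at most
\[
\sum_{m\notin I_i}\log\Big(1+\frac{r^2}{(1+\dist(m,I_i))^2}\Big)\le2\int_0^\infty\log(1+r^2/y^2)\,dy=2\pi r .
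\]
Summing over the $|I|/r$ intervals completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trace}]
Here \eqref{density} holds with $\gamma$ and $R$ independent of $N$ and $T$. Let $b_0\le b\le b_1=C\log N$, where $b_0$ and $C$ are large constants. Since $\omega_k+b\le C\Omega$, each ordered eigenvalue of $G$ is at least a constant times the corresponding eigenvalue of $X^\top X$. We show that the number $\nu(b)$ of eigenvalues of $G$ below $c'/b$ satisfies
\begin{equation}\label{ids}
\E\nu(b)\le CNb^{-3}
\end{equation}
for a small constant $c'$ and large $N$.

Delete the columns of $X$ with $\omega_k<b$. There are at most $b+R\le CNb^{-3}$ of them, and the others have $s_{mk}\le4t_{mk}$. Split the remaining columns into consecutive groups of size $l=\lceil b^6\rceil$, the last group possibly being smaller. Write their Gram matrix as $G_0+G_1$, where $G_0$ is the block diagonal part.

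Since $b\ge C(R+\log l)$, Proposition \ref{prop:X} applies to each group. So the expected number of eigenvalues of $G_0$ below $c/b$ is at most $Ne^{-cb}$. For $j\ne k$, Lemma \ref{lem:cov} and \eqref{density} give
\[
\E(X_j^\top X_k)^2\le C\sum_mt_{mj}t_{mk}\le\frac{C}{(1+|\omega_j-\omega_k|)^2}\le\frac{C}{|j-k|^2}.
\]
Hence $\E\|G_1\|_F^2\le CN(\log l)/l$. The expected number of eigenvalues of $G_1$ below $-c/(2b)$ is therefore at most $Cb^2N(\log l)/l\le CNb^{-3}$. Weyl's eigenvalue inequalities and interlacing now give \eqref{ids}.

By Proposition \ref{prop:X}, $\nu(b_1)=0$ with probability tending to one. On this event $\tr G^{-2}\le CN+C\sum_bb^2\nu(b)$, where $b$ runs over the numbers $2^jb_0\le b_1$. By \eqref{ids}, the right side has expectation at most $CN$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bessel}]
By \eqref{second} and \eqref{cosine}, the Gaussian variable $Z_{mk}=\omega_k(u_k,e_m)$ has standard deviation at most $C/(1+|m-\omega_k|)$. By the Borel--Cantelli lemma there is an almost surely finite $\Theta_0$ such that
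\[
|Z_{mk}|\le\Theta_0\frac{(1+m+k)^{\epsilon/4}}{1+|m-\omega_k|}\qquad\text{for all }m,k .
\]
For dyadic $M$ consider the columns $M\le k<2M$. By Schur's test and \eqref{weyl}, the rows $m\le2\omega_{2M}$ form a matrix of norm at most $C\Theta_0M^{\epsilon/4}\log(2M)$. The other rows have Frobenius norm at most $C\Theta_0M^{\epsilon/4}$. So for $f=\sum_ka_k\varphi_k$, using $\omega_k\asymp k$ and \eqref{scale},
\[
\|\langle u,f\rangle\|_{L_2}\le C\Theta_0\sum_MM^{\epsilon/2}\Big(\sum_{M\le k<2M}\frac{a_k^2}{\omega_k^2}\Big)^{1/2}\le C\Theta_0\sum_MM^{-\epsilon/2}\,\|f\|_{-1+\epsilon}.\qedhere
\]
\end{proof}

\section{Elements of Gaussian and random matrix theory}\label{app:facts}

\begin{enumerate}
\item[(G1)] (Anderson \cite{An}.) If $\xi,\xi'$ are centered Gaussian vectors with $\Cov\xi\preceq\Cov\xi'$, then $\PP(\xi\in\mathcal C)\ge\PP(\xi'\in\mathcal C)$ for every closed symmetric convex set $\mathcal C$.

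\item[(G2)] (Bandeira and van Handel \cite[Theorem 3.1]{BvH}, combined with Gaussian concentration \cite[Theorem 5.6]{BLM}.) Let $Z$ be an $n_1\times n_2$ matrix with independent centered Gaussian entries. Suppose that each variance is at most $\sigma_*^2$, and that the variances in each row and each column add up to at most $\sigma^2$. Then, for an absolute constant $C$ and all $y>0$,
\[
\PP\Big(\|Z\|>C\sigma+C\sigma_*\sqrt{\log\min(n_1,n_2)}+y\Big)\le e^{-y^2/(2\sigma_*^2)} .
\]

\item[(G3)] (\cite[Theorem II.13]{DS}.) Consider an $n_1\times n_2$ matrix of independent standard normal entries, with $n_1\ge n_2$. Its largest singular value is at most $\sqrt{n_1}+\sqrt{n_2}+y$ with probability at least $1-e^{-y^2/2}$. With the same probability bound, its smallest singular value is at least $\sqrt{n_1}-\sqrt{n_2}-y$.

\item[(G4)] (\cite[Theorem 6.2]{BLM}.) If a function $\nu$ of $n$ independent variables changes by at most one when a single variable is changed, then $\PP(\nu>\E\nu+y)\le e^{-2y^2/n}$.

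\item[(G5)] (\cite[Theorem 2.5.2]{AGZ}.) If a real symmetric random matrix has density proportional to $e^{-\beta\|A\|_F^2/2}$, then its ordered eigenvalues have density proportional to $\prod_{j<k}(y_k-y_j)\,e^{-\beta\sum_ky_k^2/2}$.
\end{enumerate}

\end{document}
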